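\documentclass[a4paper]{amsart}
\usepackage{geometry,amssymb,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bs}{\beta^\star}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title[Preconditioning under distortion]{Preconditioning the lasso and the Dantzig selector under distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Lasso; Dantzig selector; Oracle inequality; Distortion; Preconditioning.}

\begin{abstract}
Consider a design whose kernel has distortion $\delta$ and whose smallest singular value is $\rho_n$. The oracle inequalities of de Castro, and their later refinements, lose a factor $(\delta/\rho_n)^2$. We show that a preconditioner, computed from the design by convex programming, reduces this factor to $\Theta\,\delta/\rho_n$, in estimation and in prediction, with no further assumption. The number $\Theta$ is at most of order $\delta\sqrt{n/p}$, hence bounded for optimal almost-Euclidean sections of proportional codimension. A reweighting then removes the smallest singular values from the prediction bound. No estimator improves on the factor $\delta/\rho_n$ in estimation, and the ordinary lasso and Dantzig selector lose its square however they are tuned.
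\end{abstract}
\maketitle

\section{Introduction}
Sparse regression aims at estimating many coefficients from a small number of noisy linear measurements. We work in the model
\[
y=X\bs+\eps,\qquad \eps\sim\mathcal N(0,\sigma^2\Id_n),
\]
where the design $X\in\R^{n\times p}$ is known and has rank $n<p$. The units are chosen so that its columns satisfy $\|X_j\|_2\le1$. Its singular values are $\rho_1\ge\dots\ge\rho_n>0$. The two standard estimators are the lasso \cite{Tib} and the Dantzig selector \cite{CT}, which solve respectively
\begin{equation}\label{eq:ordinary}
\min_\beta\ \tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1
\qquad\text{and}\qquad
\min_\beta\big\{\|\beta\|_1:\ \|X^\top(y-X\beta)\|_\infty\le\lambda\big\}.
\end{equation}
De Castro \cite{dC} showed that their errors are controlled by two quantities, $\rho_n$ and the distortion of $\ker X$. This article shows that the same information supports better rates.

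\subsection{Our goal}
For an estimator $\hat\beta$ and an integer $s\geq 1$, write $h=\hat\beta-\bs$ and $R_s=\min_{|T|=s}\|\bs_{T^c}\|_1$. We say that $\hat\beta$ satisfies an \emph{oracle inequality with factor $F$} if, with high probability,
\begin{equation}\label{eq:oracle}
\|Xh\|_2^2+\lambda\|h\|_1\ \lesssim\ F\lambda^2s+\lambda R_s,
\end{equation}
for some $\lambda$ of order at most $\sigma\sqrt{\log p}$. The symbol $\lesssim$ hides an absolute constant. Orthogonal designs have $F=1$. We want $F$ as small as possible, uniformly in $\bs$, for a tractable estimator. Here an object is \emph{tractable} if it is obtained by linear algebra and polynomially many explicit convex programs of polynomial size. As is customary for \eqref{eq:ordinary}, we analyse exact solutions of these programs.

\subsection{Framework}
Throughout, $\delta\in[1,\sqrt p]$ is an upper bound on the \emph{distortion} of the kernel:
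\[
\sqrt p\,\|\gamma\|_2\le\delta\|\gamma\|_1\qquad\text{for all }\gamma\in\ker X.
\]
We use the four parameters
\begin{equation}\label{eq:param}
S=\frac p{\delta^2},\qquad \Delta=\frac\delta{\rho_n},\qquad
\nu=\sum_{i=1}^n\Big(\frac{\rho_n}{\rho_i}\Big)^2,\qquad
\Theta=\max\Big\{1,\sqrt{\frac\nu S}\Big\}.
\end{equation}
The number $S$ is the sparsity level, and $\nu\in[1,n]$ is the effective number of singular values close to $\rho_n$. The kernel contains a non-zero vector with at most $n+1$ non-zero entries, so $S\le n+1$. Moreover $n\rho_n^2\le\sum_j\|X_j\|_2^2\le p$. Consequently
\begin{equation}\label{eq:compare}
\Theta\le\sqrt{2n/S}=\sqrt2\,\Delta/\chi,\qquad\text{where }\chi=\frac{\sqrt{p/n}}{\rho_n}\ge1 .
\end{equation}
The ratio $\chi$ measures the ill-conditioning of $X$. It can be arbitrarily large for a given kernel.

By \cite{Kas,GG}, a uniformly random kernel has $S\gtrsim n/\log(ep/n)$ with high probability, and this is the best possible order. Every design with such a kernel has $\Theta\lesssim\sqrt{\log(ep/n)}$. For the explicit kernels of \cite{GLR}, with $n$ proportional to $p$, one has $\Theta\le\delta\le(\log p)^{O(\log\log\log p)}$.

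\subsection{The Universal Distortion Property after preconditioning}
Following \cite{dC}, a matrix $X$ satisfies $\mathrm{UDP}(S_0,\kappa_0,\Delta_0)$ if
$\|\gamma_T\|_1\le\Delta_0\sqrt{|T|}\,\|X\gamma\|_2+\kappa_0\|\gamma\|_1$
for all $\gamma$ and all $|T|\le S_0$. The distortion enters through the following inequality.

\begin{theorem}[de Castro]\label{th:dC}
For all $\gamma\in\R^p$, $\ \|\gamma\|_2\le\|\gamma\|_1/\sqrt S+2\Delta\|X\gamma\|_2$.
\end{theorem}

It gives $\mathrm{UDP}(\kappa_0^2S,\kappa_0,2\Delta)$, and the proofs in \cite{dC} then give \eqref{eq:oracle} with $F=\Delta^2$ for $s$ up to a fixed fraction of $S$. The prediction bound is stated there as $\|Xh\|_2\lesssim\lambda\Delta\sqrt s+R_s/(\Delta\sqrt s)$, which follows from \eqref{eq:oracle} whenever $F\lesssim\Delta^2$.

We change the Euclidean structure of $\R^n$. For a positive definite matrix $P$, set $\|v\|_P^2=v^\top Pv$. For $\nu\le m\le p$, let $\theta=\sqrt{pm}/\rho_n$ and let $\mu$ solve the convex program
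\begin{equation}\label{eq:Aopt}
\min_{\mu\in[1/p,\infty)^p}\ \operatorname{tr}M(\mu)^{-1}+\theta^2\sum_{j=1}^p\mu_j,
\qquad M(\mu)=\sum_{j=1}^p\mu_jX_jX_j^\top .
\end{equation}
Define $P_m=(\theta M(\mu))^{-1}$. We write $P$ for $P_m$ with $m=\lceil\max\{\nu,S\}\rceil\le n+1$.

\begin{theorem}\label{th:precond}
Let $X$ have rank $n$, with no condition on the norms of its columns. Then $\|P_mX_j\|_2\le1$ for all $j$ and all $m\in[\nu,p]$. Furthermore, for all $\gamma\in\R^p$,
\begin{equation}\label{eq:key}
\|\gamma\|_2\le\frac{\|\gamma\|_1}{\sqrt S}+\sqrt{7\Delta\Theta}\,\|X\gamma\|_P .
\end{equation}
In particular $P^{1/2}X$ satisfies $\mathrm{UDP}(\kappa_0^2S,\kappa_0,\sqrt{7\Delta\Theta})$.
\end{theorem}

Inequality \eqref{eq:key} alone could be obtained by rescaling $X$. The first assertion says that it comes at no cost in noise: the coordinates of $X^\top P\eps$ have variance at most $\sigma^2$, like those of $X^\top\eps$. Program \eqref{eq:Aopt} is a penalized version of the A-optimal design problem, and the bound on $\|P_mX_j\|_2$ is its classical optimality condition \cite{Elf,Kie}.

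\section{Oracle inequalities}
Fix $\alpha\in(0,1)$. Put $Q=(\Id_n+P)/2$ and define the \emph{preconditioned lasso} by
\[
\hat\beta\in\arg\min_\beta\ \tfrac12\|y-X\beta\|_Q^2+\lambda\|\beta\|_1 .
\]
Our main result is the following.

\begin{theorem}\label{th:lasso}
Let $1\le s\le S/100$ and $\lambda\ge2\sigma\sqrt{2\log(ep/(\alpha s))}$. For every $\bs\in\R^p$, with probability at least $1-\alpha$, the preconditioned lasso satisfies
\[
\|Xh\|_2^2+\lambda\|h\|_1\ \le\ 175\,\Theta\,\frac{\delta}{\rho_n}\,\lambda^2s+8\lambda R_s .
\]
\end{theorem}

The prediction error is measured in the original norm. By \eqref{eq:compare}, the factor $\Delta\Theta$ is smaller than $\Delta^2$ by at least $\chi/\sqrt2$. When $\nu\lesssim S$, it is of the order of the square root of the former factor. For instance, if $\delta$ is bounded, then $1/\rho_n^2$ becomes $1/\rho_n$ for all sparsities up to a fixed fraction of $p$.

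\begin{remark}
The constant $100$ is only convenient. The theorems of \cite{dC} can be applied directly to $(Q^{1/2}X,Q^{1/2}y)$. They keep their sparsity range and their noise level $\sigma\sqrt{\log p}$, and $4\Delta^2$ becomes $14\Delta\Theta$. If $\delta$ is unknown, one may use $P_n$ in place of $P$. By \eqref{eq:generalm} below, $7\Theta$ is then replaced by $9\sqrt{n/S}$.
\end{remark}

\subsection{Results for the Dantzig selector}
The next estimator needs neither $\delta$ nor $s$. Fix an integer $d\ge1$. Let $u\in\{-1,0,1\}^p$ have between $1$ and $d$ non-zero entries, and let $m\in\{1,\dots,n+1\}$. Denote by $w_{u,m}$ the shortest vector $w$ with $\|X^\top w-u\|_\infty\le\|u\|_2/\sqrt m$, if there is one. The \emph{Dantzig selector of order $d$} minimizes $\|\beta\|_1$ subject to
\begin{align}
\|X^\top(y-X\beta)\|_\infty&\le\lambda,\label{eq:D1}\\
\|X^\top P_m(y-X\beta)\|_\infty&\le\lambda&&\text{for all integers }m\in[\nu,n+1],\label{eq:D2}\\
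|\langle w_{u,m},y-X\beta\rangle|&\le\lambda\|u\|_2\|w_{u,m}\|_2&&\text{whenever $w_{u,m}$ exists.}\label{eq:D3}
\end{align}
This linear program has $p^{O(d)}$ constraints, so the estimator is tractable for fixed $d$.

\begin{theorem}\label{th:dantzig}
Let $\lambda\ge2\sigma\sqrt{\log(3p/\alpha)}$. For every $\bs$, with probability at least $1-\alpha$, we have $\|Xh\|_2^2\le2\lambda\|h\|_1$ and
\begin{enumerate}
\item[(i)] $\|h\|_1\le224\,\lambda\Delta\Theta s+8R_s$ for all $s\le S/16$;
\item[(ii)] $\|h\|_1\le16\,\lambda\Delta s+4R_s$ for all $s$ such that $s\lceil s/d\rceil\le S/32$.
\end{enumerate}
\end{theorem}

For $d=1$, the vectors $w_{u,m}$ are the contrasts of Juditsky and Nemirovski \cite{JN}. In that case (ii) is what their analysis gives when combined with Theorem~\ref{th:dC}, and it is limited to $s\lesssim\sqrt S$. Part (i) holds up to $s$ of order $S$, already for $d=1$.

A single tiny singular value still makes these bounds useless. In prediction this can be repaired. For $1\le k<n$, let $\tilde X$ be obtained from $X$ by raising its $k$ smallest singular values to $\rho_{n-k}$, keeping the singular vectors. The kernel is unchanged. Let $\Delta_k=\delta/\rho_{n-k}$ and $\Theta_k\le\sqrt{2n/S}$ be the parameters \eqref{eq:param} of $\tilde X$.

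\begin{theorem}\label{th:outliers}
Let $s,k\ge1$ satisfy $sk^2\le10^{-4}S$. From $X,\delta,s,k$, by solving $O(k^2\log(2p/\rho_n))$ convex programs of polynomial size, one can compute
\begin{itemize}
\item weights $\omega\in(0,1]^p$, equal to $1$ outside a set $B$ with $|B|\le16sk$,
\item a matrix $H$ with at most $2p$ columns, each of norm at most $1$,
\end{itemize}
with the following property. Let $\lambda\ge\sigma\sqrt{2\log(2p/\alpha)}$, and let $\hat\beta$ minimize $\sum_j\omega_j|\beta_j|$ subject to $\|H^\top(y-X\beta)\|_\infty\le\lambda$. For every $\bs$, with probability at least $1-\alpha$,
\[
\|Xh\|_2^2+\lambda\|h_{B^c}\|_1\ \lesssim\ k^2\,\Theta_k\,\frac{\delta}{\rho_{n-k}}\,\lambda^2s+\lambda R_s .
\]
\end{theorem}

The $k$ smallest singular values do not appear in the bound. They only affect the running time, and only logarithmically. For fixed $k$, the sparsity may again be of order $S$.

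\subsection{Optimality}
The factor $\Delta$ is necessary in estimation, and it cannot be reached without modifying \eqref{eq:ordinary}.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that the following holds. Let $n\ge1/c$ be a multiple of $4$, and $p=nq$ for an integer $q\in[16,n]$. Let $S\le cn/\log(eq)$, let $0<\rho\le c\sqrt q$, and let $s\in[2,S/100]$ be even. Put $\delta=\sqrt{p/S}$ and $\Delta=\delta/\rho$. There is a design with column norms in $[c,1]$, kernel distortion at most $\delta$ and $\rho_n\ge\rho$, such that:
\begin{enumerate}
\item[(a)] For every estimator there is an $s$-sparse $\bs$ for which $\|h\|_1\ge c\sigma\Delta s\sqrt{\log q}$ with probability at least $1/3$.
\item[(b)] For some $s$-sparse $\bs$, with probability at least $3/4$, simultaneously for all $\lambda>0$, all solutions of both programs in \eqref{eq:ordinary} satisfy
\[
\|h\|_1\ge c\sigma\min\{\Delta^2s\sqrt{\log n},\,n^{3/8}\},\qquad
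\|Xh\|_2^2\ge c\sigma^2\min\{\Delta^2s\log n,\,n^{3/4}\}.
\]
\end{enumerate}
\end{theorem}

When $\log q\asymp\log p$, part (a) and Theorem~\ref{th:dantzig}(ii) with $d=s$ determine the worst minimax $\ell_1$-rate among designs with these parameters: it is $\sigma s\sqrt{\log p}\;\delta/\rho_n$. Our tractable estimators attain it when $\nu\lesssim S$ or $s\lesssim\sqrt S$, and are within a factor $\Theta$ otherwise. Lowering the exponent of $\Theta$ would solve a problem that is believed to be hard.

\begin{proposition}\label{pr:hard}
Fix $a\in(0,1]$ and $C>0$. Suppose that a polynomial-time algorithm with input $(X,y,\sigma,\delta,s)$ achieves $\|h\|_1\le C\sigma s\Delta\Theta^{1-a}(\log p)^C$ with probability at least $3/4$, for every design, every $s\le S/100$ and every $s$-sparse target. Put $p=n^2$ and $s=\lceil n^{1/2+a/16}\rceil$. Then, for large $n$, a polynomial-time test using $2n$ samples distinguishes
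\[
\mathcal N(0,\Id_{p+1})\qquad\text{from}\qquad\mathcal N\big(0,\Id_{p+1}-(1-n^{-1/4})vv^\top\big)
\]
with both error probabilities at most $1/3$, uniformly over unit vectors $v$ with $s+1$ non-zero entries of equal modulus.
\end{proposition}

This is sparse PCA with a negative spike and polynomially fewer than $s^2$ samples. Its hardness is a conjecture, supported by the low-degree lower bounds of \cite{KKMR,BDT}. Our reduction adapts the one in those papers.

\section{An overview of the standard results}
\subsection{The standard conditions}
For $s$ up to a fraction of $S$, Theorem~\ref{th:dC} bounds the restricted eigenvalue \cite{BRT} and the compatibility constant \cite{vdGB} from below by a multiple of $1/\Delta$. These constants enter the usual oracle inequalities through their inverse square. Bellec, Lecu\'e and Tsybakov \cite{BLT} improved $\log p$ to $\log(ep/s)$, which Theorem~\ref{th:lasso} retains, but the square remains.

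The square is known to be inherent to the lasso \cite{Bel,vdG,ZWJ17}. Theorem~\ref{th:lower}(b) carries the noise-versus-bias argument of \cite{Bel,ZWJ17} over to designs of prescribed distortion. Under a complexity assumption, the square is also unavoidable on some designs for all polynomial-time estimators with $s$-sparse output \cite{ZWJ14}. Our results do not conflict with this, since they use more than the restricted eigenvalue and our estimators need not be sparse.

\subsection{The results}
Three lines of work are closest to ours.

Jia and Rohe \cite{JR} precondition the lasso by $(XX^\top)^{-1/2}$ to obtain sign consistency, and stress the conflict between conditioning and noise amplification. Other spectral transformations are studied in \cite{CBM}. Inserting whitening into \cite{dC} gives the factor $\delta\Delta$ for the $\ell_1$-error, which exceeds $\Delta\Theta$ by at least $\sqrt{p/(2n)}$. It controls prediction in the whitened norm only. Theorem~\ref{th:precond} resolves the conflict by reweighting the columns inside the preconditioner.

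Juditsky and Nemirovski \cite{JN} optimize the constraints of the Dantzig selector. They also show that their verifiable condition forces $s\lesssim\sqrt n$ unless the design is nearly square.

Kelner, Koehler, Meka and Rohatgi \cite{KKMR} introduced computed penalty weights as a remedy for outlying eigenvalues. For Gaussian designs whose covariance has $k$ outliers and bulk condition number $\kappa$, they obtain, in our normalization, a squared prediction error of order $\sigma^2(s^4\kappa+s^2k)\log p$ from $n\gtrsim(s^4\kappa+s^2k)\log p$ samples. Their hypothesis concerns the covariance and ours the design itself, so neither result contains the other. Theorem~\ref{th:outliers} borrows their idea of rescaling, but its bound and its sparsity range are linear in $s$. Its proof combines barycentric spanners \cite{AK} with a reweighting in the spirit of \cite{For,CLM}.

\begin{table}[ht]
\begin{tabular}{|l|c|c|l|}
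\hline
Reference & Sparsity & Factor & Loss\\
\hline\hline
\cite{dC}; \cite{BRT,BLT} with Theorem~\ref{th:dC} & $s\lesssim S$ & $\delta^2/\rho_n^2$ & $\ell_1$, prediction\\
\cite{JR} with \cite{dC} & $s\lesssim S$ & $\delta^2/\rho_n$ & $\ell_1$\\
\cite{JN} with Theorem~\ref{th:dC} & $s\lesssim\sqrt S$ & $\delta/\rho_n$ & $\ell_1$\\
\hline
Theorems~\ref{th:lasso} and \ref{th:dantzig} & $s\lesssim S$ & $\Theta\,\delta/\rho_n$ & $\ell_1$, prediction\\
Theorem~\ref{th:outliers} & $s\lesssim S/k^2$ & $k^2\Theta_k\,\delta/\rho_{n-k}$ & prediction\\
\hline
\end{tabular}
\medskip
\caption{Tractable estimators under the distortion hypothesis.}\label{tab}
\end{table}

Table~\ref{tab} summarizes the comparison. We do not know whether the factors $\Delta\Theta$ and $k^2$ are optimal for prediction in polynomial time.

\appendix
\section{Appendix}
This appendix contains all the proofs. We use the bound $\mathbb P(|\xi|>t)\le e^{-t^2/(2\sigma^2)}$ for a centered Gaussian $\xi$ of variance at most $\sigma^2$. We also use the following consequence of the triangle inequality: if $T$ attains $R_s$, then
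\begin{equation}\label{eq:cone}
\|\bs\|_1-\|\bs+h\|_1\le2\|h_T\|_1-\|h\|_1+2R_s .
\end{equation}

\begin{lemma}\label{le:lift}
If $Xu=X\gamma$, then $\|\gamma\|_2\le(\|\gamma\|_1+\|u\|_1)/\sqrt S+\|u\|_2$.
\end{lemma}
\begin{proof}
Since $\gamma-u\in\ker X$, we have $\|\gamma-u\|_2\le\|\gamma-u\|_1/\sqrt S$.
\end{proof}
Taking for $u$ the orthogonal projection of $\gamma$ on $(\ker X)^\perp$ gives Theorem~\ref{th:dC}, as in \cite{dC}. We use an oblique projection instead.

\begin{proof}[Proof of Theorem~\ref{th:precond}]
On the feasible set of \eqref{eq:Aopt} we have $M(\mu)\succeq XX^\top/p$. The objective is thus smooth, convex and coercive, and a minimizer $\mu$ exists. Write $M=M(\mu)$.

At the point $(1/p,\dots,1/p)$, the objective equals $p\nu/\rho_n^2+\theta^2\le2\theta^2$. Hence $\sum_j\mu_j\le2$.

The derivative of the objective in $\mu_j$ is $\theta^2-\|M^{-1}X_j\|_2^2$. At the minimizer it is non-negative, which gives $\|P_mX_j\|_2\le1$. It vanishes if $\mu_j>1/p$. Now $\mu_jX_jX_j^\top\preceq M$ implies $\mu_jM^{-1}X_jX_j^\top M^{-1}\preceq M^{-1}$. So, if $\mu_j>1/p$,
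\[
\mu_j\theta^2=\mu_j\|M^{-1}X_j\|_2^2\le\|M^{-1}\|_{\rm op}\le p/\rho_n^2=\theta^2/m .
\]
As $m\le p$, we get $\mu_j\le1/m$ for every $j$.

Given $\gamma$, set $u_j=\mu_jX_j^\top M^{-1}X\gamma$. Then $Xu=X\gamma$ and
\[
\sum_ju_j^2/\mu_j=(X\gamma)^\top M^{-1}X\gamma=\theta\|X\gamma\|_{P_m}^2 .
\]
The two bounds on $\mu$ and the Cauchy--Schwarz inequality give
\[
\|u\|_1^2\le2\theta\|X\gamma\|_{P_m}^2,\qquad \|u\|_2^2\le\frac\theta m\|X\gamma\|_{P_m}^2 .
\]
We have $\theta=\Delta\sqrt{Sm}$ and $(\sqrt{2/S}+\sqrt{1/m})^2\le3(1/S+1/m)$. With $x=\sqrt{m/S}$, Lemma~\ref{le:lift} therefore yields
\begin{equation}\label{eq:generalm}
\|\gamma\|_2\le\frac{\|\gamma\|_1}{\sqrt S}+\sqrt{3\Delta(x+1/x)}\;\|X\gamma\|_{P_m}.
\end{equation}
For $m=\lceil\max\{\nu,S\}\rceil$ we have $1\le x\le\sqrt2\,\Theta$, so $3(x+1/x)\le3(\sqrt2+1/\sqrt2)\Theta\le7\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lasso}]
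Let $\xi=X^\top Q\eps$. Since $\|QX_j\|_2\le1$, integrating the Gaussian tail gives
\[
\E\sum_j(|\xi_j|-\lambda/2)_+^2\le2p\sigma^2e^{-\lambda^2/(8\sigma^2)}\le\alpha s\lambda^2/4 .
\]
By Markov's inequality, the sum is at most $s\lambda^2/4$ with probability at least $1-\alpha$. On this event,
$\langle\xi,h\rangle\le\frac\lambda2\|h\|_1+\frac\lambda2\sqrt s\,\|h\|_2$.

By optimality, $\xi-X^\top QXh$ is a subgradient of $\lambda\|\cdot\|_1$ at $\hat\beta$. Thus
$\|Xh\|_Q^2\le\langle\xi,h\rangle+\lambda(\|\bs\|_1-\|\hat\beta\|_1)$. With \eqref{eq:cone} and $\|h_T\|_1\le\sqrt s\|h\|_2$, this gives
\[
\|Xh\|_Q^2+\tfrac\lambda2\|h\|_1\le\tfrac52\lambda\sqrt s\,\|h\|_2+2\lambda R_s .
\]
Since $P\preceq2Q$ and $s\le S/100$, inequality \eqref{eq:key} shows that
\[
\tfrac52\lambda\sqrt s\,\|h\|_2
\le\tfrac\lambda4\|h\|_1+\tfrac52\lambda\sqrt{14\Delta\Theta s}\,\|Xh\|_Q
\le\tfrac\lambda4\|h\|_1+\tfrac12\|Xh\|_Q^2+\tfrac{175}4\lambda^2\Delta\Theta s .
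\]
Hence $2\|Xh\|_Q^2+\lambda\|h\|_1\le175\lambda^2\Delta\Theta s+8\lambda R_s$. It remains to use $\Id_n\preceq2Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dantzig}]
Put $t=e^{-\lambda^2/(2\sigma^2)}\le\alpha/(9p^2)$. There are at most $2p^2$ two-sided constraints in \eqref{eq:D1}--\eqref{eq:D2}, and $\bs$ violates each with probability at most $t$. There are at most $p(2p)^i$ constraints \eqref{eq:D3} with $\|u\|_2^2=i$, and $\bs$ violates each with probability at most $t^i$. The total is at most $6p^2t\le\alpha$. From now on assume that $\bs$ is feasible.

Then \eqref{eq:cone} gives
\begin{equation}\label{eq:cone2}
\|h\|_1\le2\|h_T\|_1+2R_s .
\end{equation}
Subtracting the constraints at $\hat\beta$ and at $\bs$ bounds $\|X^\top Xh\|_\infty$ and $\|X^\top PXh\|_\infty$ by $2\lambda$. So $\|Xh\|_2^2$ and $\|Xh\|_P^2$ are both at most $2\lambda\|h\|_1$.

(i) For $s\le S/16$, inequalities \eqref{eq:cone2} and \eqref{eq:key} give
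\[
\|h\|_1\le\tfrac12\|h\|_1+2\sqrt{14\lambda\Delta\Theta s\|h\|_1}+2R_s
\le\tfrac34\|h\|_1+56\lambda\Delta\Theta s+2R_s .
\]

(ii) The right-hand side in Theorem~\ref{th:dC} is the support function of the compact convex set $S^{-1/2}B_\infty^p+2\Delta X^\top B_2^n$, where $B_\infty^p$ and $B_2^n$ are unit balls. This set therefore contains $B_2^p$. Take $m=\lfloor S\rfloor\ge S/2$. It follows that every $w_{u,m}$ exists and has norm at most $2\Delta\|u\|_2$. By \eqref{eq:D3},
\[
\langle u,h\rangle=\langle w_{u,m},Xh\rangle+\langle u-X^\top w_{u,m},h\rangle
\le4\lambda\Delta\|u\|_2^2+\sqrt{2/S}\,\|u\|_2\|h\|_1 .
\]
Split $T$ into $\lceil s/d\rceil$ blocks of size at most $d$. Apply this inequality to the sign vector of $h$ on each block and sum. By Cauchy--Schwarz,
\[
\|h_T\|_1\le4\lambda\Delta s+\sqrt{2s\lceil s/d\rceil/S}\;\|h\|_1\le4\lambda\Delta s+\tfrac14\|h\|_1 ,
\]
and \eqref{eq:cone2} finishes the proof.
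\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:outliers}]
Let $P,\mu,\theta$ be given by Theorem~\ref{th:precond} for $\tilde X$. Put $D=7\Delta_k\Theta_k$ and $\Lambda=5000k^2sD$. From $(n-k)\rho_{n-k}^2\le p$ and $10^4k^2\le S\le n+1$ we get $\Delta_k^2\ge(n-k)/S\ge1/4$, so $D\ge1$. For $\omega\in(0,1]^p$, write $\omega\gamma$ for the entrywise product and define
\[
[\gamma]=\|\tilde X^\top PX\gamma\|_\infty,\qquad N_\omega(\gamma)=\|\omega\gamma\|_1+\Lambda[\gamma].
\]
Let the columns of $V\in\R^{p\times k}$ be the right singular vectors for $\rho_{n-k+1},\dots,\rho_n$. The definition of $P$ gives $X\gamma=\theta\sum_j\mu_j\langle\tilde X_j,PX\gamma\rangle\tilde X_j$. Here $\theta\le p/\rho_n$, $\sum_j\mu_j\le2$ and $\|\tilde X_j\|_2\le\rho_1\le\sqrt p$. Therefore
\begin{equation}\label{eq:crude}
\|V^\top\gamma\|_2\le\|X\gamma\|_2/\rho_n\le2p^{3/2}\rho_n^{-2}[\gamma],
\qquad\text{while}\qquad[\gamma]\le\|X\gamma\|_2\le\|\gamma\|_1 .
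\end{equation}

\emph{Step 1: the weights.} For $f_1,\dots,f_k\in\R^p$ such that the $V^\top f_i$ form a basis of $\R^k$, set
\[
\Phi=\log|\det(V^\top f_1,\dots,V^\top f_k)|-\sum_{i=1}^k\log N_\omega(f_i)+\frac1{16s}\sum_{j=1}^p\log\omega_j .
\]
Rescaling an $f_i$ does not change $\Phi$. Start from $\omega=(1,\dots,1)$ and the columns of $V$, and repeat the following two operations.
\begin{enumerate}
\item Maximize $\Phi$ over $\omega\in(0,1]^p$, then rescale so that $N_\omega(f_i)=1$ for all $i$. The problem is concave in $\log\omega$. The maximum is attained because $N_\omega(f_i)\ge\Lambda[f_i]>0$.
\item Define linear forms $a_i$ by $V^\top\gamma=\sum_ia_i(\gamma)V^\top f_i$. Using $k$ linear programs, look for $i$ and $\gamma$ with $|a_i(\gamma)|>2N_\omega(\gamma)$. If they exist, replace $f_i$ by $\gamma$. Otherwise stop.
\end{enumerate}
Operation (1) does not decrease $\Phi$, and each replacement increases it by more than $\log2$. By \eqref{eq:crude}, $\Phi\ge-k\log(2\Lambda\sqrt p)$ at the start. By \eqref{eq:crude} and Hadamard's inequality, $\Phi\le k\log(2p^{3/2}/(\rho_n^2\Lambda))$ at all times. So there are at most $2k\log_2(2p/\rho_n)$ replacements.

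Write $N=N_\omega$ for the final weights, and $B=\{j:\omega_j<1\}$. The optimality conditions of operation (1) read
\begin{equation}\label{eq:flat}
\sum_{i=1}^k\omega_j|(f_i)_j|\le\frac1{16s}\quad\text{for all $j$, with equality for }j\in B.
\end{equation}
Summing over $B$ gives $|B|/(16s)\le\sum_iN(f_i)=k$.

\emph{Step 2: a weighted UDP.} We claim that
\begin{equation}\label{eq:wudp}
\|(\omega\gamma)_T\|_1\le\tfrac14N(\gamma)\qquad\text{for all $\gamma$ and all }|T|\le s.
\end{equation}
Write $\gamma=f+g$ with $f=\sum_ia_i(\gamma)f_i$. Since $|a_i(\gamma)|\le2N(\gamma)$, we have $N(g)\le3kN(\gamma)$, and \eqref{eq:flat} gives $\|(\omega f)_T\|_1\le N(\gamma)/8$.

As $V^\top g=0$, we have $Xg=\tilde Xg$, whence $\|\tilde Xg\|_P^2\le\|g\|_1[g]$. Apply \eqref{eq:key} to $\tilde X$. For every set $J$ and every $\tau>0$, we get
\[
\|g_J\|_1\le\big(\sqrt{|J|/S}+\tau\big)\|g\|_1+\frac{|J|D}{4\tau}[g].
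\]
With $J=B$ and $\tau=1/4$, this gives $\|g_B\|_1\le\frac12\|g\|_1+16skD[g]$. Hence
$\|g\|_1\le2\|g_{B^c}\|_1+32skD[g]\le2N(g)$. With $J=T$ and $\tau=1/(200k)$, it then gives
\[
\|g_T\|_1\le\frac3{100k}N(g)+50ksD[g]\le\frac{N(g)}{25k}\le\frac{N(\gamma)}8 .
\]
Since $\omega\le1$, this proves \eqref{eq:wudp}.

\emph{Step 3: the estimator.} Let $\Pi$ be the orthogonal projection on the span of $\{X_j:j\in B\}$. The columns of $H$ are the $p$ vectors $P\tilde X_j$, an orthonormal basis of the range of $\Pi$, and the vectors $(\Id_n-\Pi)X_j$ for $j\notin B$. With probability at least $1-\alpha$ the target is feasible. In that case $\|H^\top Xh\|_\infty\le2\lambda$, and in particular $[h]\le2\lambda$. The weighted form of \eqref{eq:cone2}, together with \eqref{eq:wudp}, gives
\[
\|\omega h\|_1\le2\|(\omega h)_T\|_1+2R_s\le\tfrac12\|\omega h\|_1+\lambda\Lambda+2R_s .
\]
So $\|h_{B^c}\|_1\le2\lambda\Lambda+4R_s$. Finally,
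\[
\|Xh\|_2^2=\|\Pi Xh\|_2^2+\sum_{j\notin B}h_j\langle(\Id_n-\Pi)X_j,Xh\rangle
\le4\lambda^2|B|+2\lambda\|h_{B^c}\|_1 ,
\]
and $|B|\le\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{The design.} Let $r=n/4$. Let $G\in\R^{r\times p/2}$ have independent $\mathcal N(0,1/r)$ entries. Index its columns as $g_{a,\tau,i}$, with $1\le a\le r$, $\tau=\pm1$ and $1\le i\le q$. Let $K=\{\gamma:\|\gamma\|_2=1,\ \|\gamma\|_1\le\sqrt S\}$. Its Gaussian width is $O(\sqrt{S\log(ep/S)})$, see \cite{PV}. By symmetrization and contraction,
\[
\E\sup_{\gamma\in K}\Big|\|G\gamma\|_1-\sqrt{2r/\pi}\Big|\lesssim\sqrt{S\log(ep/S)},
\]
and the right-hand side is a small multiple of $\sqrt r$ when $c$ is small. By Markov's inequality and the standard bounds on norms of Gaussian matrices, each of the following events has probability at least $0.9$:
\begin{enumerate}
\item[(G1)] $\|G\gamma\|_1\ge\sqrt r/2$ for all $\gamma\in K$;
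\item[(G2)] all columns of $G$ have norm at most $2$, and $\|G\|_{\rm op}\le3\sqrt{2q}$;
\item[(G3)] the average of $\|\sum_{a\le s}g_{a,1,i_a}\|_2^2$ over all $(i_1,\dots,i_s)$ is at most $10s$;
\item[(G4)] $\|\sum_{a\le s/2}(g_{a,1,1}-g_{a,1,2})\|_2^2\le10s$.
\end{enumerate}
Fix a matrix $G$ with these four properties. Put $\eta=3\sqrt{S/r}\le1/6$ and $\zeta=120\rho/\sqrt q\le1$. With $(e_a)$ the canonical basis of $\R^r$, define the columns of a matrix $Z$, and the design $X$, by
\[
Z_{a,\tau,i}=\frac12\begin{pmatrix}e_a\\ \zeta(\tau e_a+\eta g_{a,\tau,i})\end{pmatrix},
\qquad X=\begin{pmatrix}Z&0\\0&Y\end{pmatrix},\qquad Y=Z/40 .
\]
The columns of $Z$ have norms in $[1/2,1]$. The matrix with columns $(e_a,\tau e_a)$ has orthogonal rows of norm $\sqrt{2q}$. By (G2), the singular values of $Z$ thus lie in $[\zeta\sqrt q/3,\,2\sqrt q]$, and $\rho_n\ge\rho$. If $Z\gamma=0$, then $\eta\|G\gamma\|_1\le\|\gamma\|_1$, which (G1) excludes for $\gamma\in K$. Hence $\|\gamma\|_2\le\|\gamma\|_1/\sqrt S$ on $\ker Z$, and so on $\ker X$. In the block $Y$, the coefficient of $g_{a,\tau,i}$ is $\zeta\eta/80=9/\Delta$. All targets below are supported on this block.

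\emph{Part (a).} Draw $i_1,\dots,i_s$ independently and uniformly in $\{1,\dots,q\}$. Let $\bs$ equal $A=\sigma\Delta\sqrt{(\log q)/1620}$ at the coordinates $(a,1,i_a)$, and $0$ elsewhere. By (G3), the mean squared distance from $X\bs$ to a fixed vector is at most $810A^2s/\Delta^2$. By independence, the mutual informations satisfy
\[
\sum_{a\le s}I(i_a;y)\le I(\bs;y)\le\frac{405A^2s}{\sigma^2\Delta^2}=\frac s4\log q .
\]
Decode $i_a$ as a maximizer of $i\mapsto\hat\beta_{a,1,i}$. Each wrong index contributes at least $A$ to $\|h\|_1$. By Fano's inequality and $q\ge16$, the expected number of wrong indices is at least $s/2$. This number is at most $s$, so it is at least $s/4$ with probability at least $1/3$. The same then holds for one fixed value of $\bs$.

\emph{Part (b).} Put $\lambda_*=\sigma\sqrt{\log n}/8$ and $A=\lambda_*\Delta^2/810$. Let $\bs$ equal $A$ at $(a,1,1)$ and $-A$ at $(a,1,2)$ for $a\le s/2$, and $0$ elsewhere. Call its support $T$. Both programs in \eqref{eq:ordinary} split along the two blocks, and lasso solutions satisfy the Dantzig constraint. We mark the two blocks by one and two primes.

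Suppose $\lambda\le\lambda_*$. Then $\|Z^\top(\eps'-Zh')\|_\infty\le\lambda_*$, so
\[
\|h\|_1\ge\|Xh\|_2\ge\frac{\|Z^\top Zh'\|_2}{2\sqrt q}\ge\varphi(\eps'):=\frac{\|(|Z^\top\eps'|-\lambda_*)_+\|_2}{2\sqrt q}.
\]
Each coordinate of $Z^\top\eps'$ has standard deviation at least $\sigma/2$. For large $n$, it exceeds $2\lambda_*$ in modulus with probability at least $n^{-1/4}$. Thus $\E\varphi^2\ge\lambda_*^2n^{3/4}/8$. The function $\varphi$ is $1$-Lipschitz, so its variance is at most $\sigma^2$. Hence $\varphi\gtrsim\sigma n^{3/8}$ with probability at least $0.9$.

Suppose $\lambda>\lambda_*$. Since $p\le n^2$, the event $\|Y^\top\eps''\|_\infty\le\lambda_*/2$ has probability at least $1-1/n$. On it, the optimality conditions of the lasso give
\[
\lambda\|\hat\beta''\|_1=\langle Y\hat\beta'',y''-Y\hat\beta''\rangle
\le\tfrac14\|X\bs\|_2^2+\tfrac\lambda2\|\hat\beta''\|_1 .
\]
By (G4), $\|\hat\beta''\|_1\le405A^2s/(\lambda_*\Delta^2)=As/2$. The Dantzig selector obeys the same bound by minimality. For both estimators, therefore, $\|h''_T\|_1\ge As/2$ and $\|h''\|_1\le3As/2$. Theorem~\ref{th:dC}, applied to $(0,h'')$, gives $As/2\le3As/20+2\Delta\sqrt s\,\|Yh''\|_2$. So $\|h\|_1\ge As/2$ and $\|Xh\|_2\ge A\sqrt s/(6\Delta)$.

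Neither of the two events depends on $\lambda$, which proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:hard}]
For each coordinate $j$, proceed as follows. Divide the first $n$ samples by $2\sqrt n$. Let $y$ be their $j$-th coordinates and $X$ the matrix of the other coordinates. Run the algorithm, within its time bound, with the values of $\sigma$ and $\delta$ given below. Let $\hat v_j$ be the normalized sign vector of the $s$ largest entries of $\hat\beta$ in modulus, with $\operatorname{sign}0=1$. Reject the isotropic law if, on the remaining $n$ samples, the empirical second moment along some $\hat v_j$ is below $1/2$. Under the isotropic law, this has probability at most $(p+1)e^{-\Omega(n)}$.

Under the alternative, the inverse covariance is $\Id+Lvv^\top$ with $L=n^{1/4}-1$. Take $j$ in the support of $v$, and let $T$ be the rest of the support. Given $X$, the vector $y$ follows our model with
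\[
\bs_i=-\frac{Lv_iv_j}{1+Lv_j^2},\qquad \sigma^2=\frac1{4n(1+L/(s+1))}.
\]
The $s$ non-zero coefficients have modulus $L/(s+1+L)\asymp n^{-1/4-a/16}$.

Write $X=G\Sigma^{1/2}/2$, where $G$ has independent $\mathcal N(0,1/n)$ entries, $n^{-1/4}\Id\preceq\Sigma\preceq\Id$, and $\Sigma-\Id$ is supported on $T\times T$. With probability tending to $1$, the following three facts hold. The columns of $X$ have norm at most $1$. We have $\rho_n(X)\ge\rho_n(G_{T^c})/2\gtrsim\sqrt{p/n}$. By \cite{Kas,GG}, $\|g\|_2\lesssim\sqrt{(\log n)/n}\,\|g\|_1$ on $\ker G$.

The last fact implies $\|g\|_1\le2\|g_{T^c}\|_1$ on $\ker G$. For $\gamma\in\ker X$ and $g=\Sigma^{1/2}\gamma$, we have $g_{T^c}=\gamma_{T^c}$, so
\[
n^{-1/8}\|\gamma\|_2\le\|g\|_2\lesssim\sqrt{(\log n)/n}\,\|\gamma\|_1 .
\]
We may thus take $\delta=\sqrt{p/S}$ with $S\asymp n^{3/4}/\log n\gg s$. Then $\Delta$ and $\Theta$ are both $O(n^{1/8}\sqrt{\log n})$. With probability at least $3/4-o(1)$, the assumed guarantee gives
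\[
\|h\|_1\le s\,n^{-1/4-a/8}(\log n)^{O(1)}=o(\|\bs\|_1).
\]
In that case all but $o(s)$ coordinates of $\hat\beta$ are within $\|\bs\|_\infty/3$ of those of $\bs$, so $|\langle\hat v_j,v\rangle|=1-o(1)$. The variance along $\hat v_j$ is then $o(1)$, and the test rejects with conditional probability tending to $1$.
\end{proof}

\end{document}
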